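# On the optimal aggregation of heavy-tailed risks by finite and estimable risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

No coherent risk measure is finite for all heavy-tailed losses. We determine how close to coherence a law-invariant, monotone, translation-invariant and homogeneous risk measure can be as its level tends to one, for losses that are bounded below, regularly varying and arbitrarily dependent. The best conceivable aggregation inequality is subadditivity when the tail index $\gamma$ is at most 1, and subadditivity of the power $1/\gamma$ of the measure when $\gamma>1$. A capped Tail-Value-at-Risk is always finite and satisfies this inequality asymptotically for every $\gamma$. We then require the measure to be non-negligible with respect to the Value-at-Risk and consistently estimable at every intermediate level. Under these requirements, the inequality can hold on a set $E$ of tail indices if and only if $E$ stays away from 1 and is locally a Beurling–Carleson set above 1. The proof rests on an exact formula for the smallest worst-case aggregation ratio compatible with a prescribed continuous tail equivalent at least as large as the Value-at-Risk.

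**Keywords:** Risk measure; infinite mean; dependence uncertainty; regular variation; Beurling–Carleson set.

## 1 Introduction

Operational and catastrophe losses often have estimated tail indices close to or above 1. The Tail-Value-at-Risk is then unstable or infinite, while the Value-at-Risk can penalize diversification; see Embrechts *et al.* [9] and Chen *et al.* [4, 5]. By a theorem of Delbaen [7], a real-valued coherent risk measure on a solid, rearrangement-invariant space exists only if the space consists of integrable variables. This paper asks what the best substitute for coherence is, and when a measure that can be estimated achieves it.

**Generalities about risk measures** Let $\mathcal X$ be the set of random variables bounded below on an atomless probability space. Put $q_X(t):=\inf\{x\mid \mathbb P(X>x)\le t\}$. At level $1-\varepsilon$, the Value-at-Risk is $q_X(\varepsilon)$ and the Tail-Value-at-Risk is $\mathrm{TVaR}_\varepsilon(X):=\varepsilon^{-1}\int_0^\varepsilon q_X$. We call $X\in\mathcal X$ heavy-tailed with tail index $\gamma>0$, and write $X\in\mathcal H_\gamma$, if $q_X(\varepsilon t)/q_X(\varepsilon)\to t^{-\gamma}$ as $\varepsilon\to0$ for all $t>0$. The basic example is the Pareto variable $P_\gamma:=U^{-\gamma}$, with $U$ standard uniform. Throughout,
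$$\alpha:=1/\gamma,\qquad r:=\gamma\vee1 .$$

A *risk measure* is a law-invariant monotone map $\varrho:\mathcal X\to\mathbb R$ such that $\varrho(aX+b)=a\varrho(X)+b$ for $a\ge0$ and $b\in\mathbb R$. A *family* is a collection $\varrho=(\varrho_\varepsilon)_{0<\varepsilon<1}$ of risk measures satisfying
$$\liminf_{\varepsilon\to0}\varrho_\varepsilon(X)/q_X(\varepsilon)>0\quad\text{for every heavy-tailed }X. \tag{1}$$
This condition gives $\varepsilon$ the meaning of a tail probability. The *aggregation defect* of a family is
$$D_\varrho(\gamma):=\sup\ \limsup_{\varepsilon\to0}\frac{\varrho_\varepsilon(X_1+\dots+X_d)}{\big(\sum_{i=1}^d\varrho_\varepsilon(X_i)^{1/r}\big)^{r}} . \tag{2}$$
The supremum runs over all $d\ge1$ and all heavy-tailed $X_1,\dots,X_d$, with any joint distribution, whose largest tail index is $\gamma$. The family is *optimal at $\gamma$* if $D_\varrho(\gamma)=1$. For $\gamma\le1$, this is tail-subadditivity.

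No risk measure can improve on the denominator of (2). For $\gamma\le1$, the ratio equals 1 when $X_i=w_iP_\gamma$ with $w_i>0$. For $\gamma>1$, take $X_i=w_iZ_i$ with $Z_i$ independent and $\mathbb P(Z_i\le x)=\exp(-x^{-\alpha})$. The sum exceeds the maximum, which is distributed as $(\sum w_i^\alpha)^\gamma Z_1$, so the ratio is at least 1.

**Motivation and contribution** Gardes [11] built a risk measure that is finite for every tail index and consistently estimable at every intermediate level. Up to a prescribed threshold $\gamma_0<1$, it is tail-equivalent to a coherent measure and tail-subadditive for asymptotically independent pairs. It is natural to ask whether such a threshold is needed, and what can be achieved above it. For arbitrary dependence, we obtain the following answers.

- Finiteness is no obstacle: an explicit family is optimal at every $\gamma>0$ (Theorem 1).
- For families tail-equivalent to a Value-at-Risk at a level at least $1-\varepsilon$ that depends continuously on $\gamma$, we compute the smallest possible defect. One family attains it at all $\gamma$ simultaneously (Theorem 2).
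- Our main result characterizes the sets of tail indices on which a family estimable at every intermediate level can be optimal (Theorem 3). In particular, a threshold below 1 is unavoidable, even for two identically distributed Pareto losses (Theorem 4).

The closest earlier works are Wang *et al.* [19] and Bignozzi *et al.* [1], who study the worst-case aggregation of a given risk measure. Here the worst case is also minimized over the risk measure. Our lower bounds come from constraints linking different tail indices, and use neither convexity nor a distortion representation.

Section 2 introduces the capped measure. Section 3 treats prescribed tail equivalents and Section 4 treats estimation. The proofs are in Section 5.

## 2 A finite risk measure that is optimal for every tail index

Fix numbers $\kappa_\varepsilon\ge1$ with $\kappa_\varepsilon\to\infty$ as $\varepsilon\to0$. Define the *capped Tail-Value-at-Risk* by
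$$C_\varepsilon(X):=\inf\big\{m+h\ \big|\ m\in\mathbb R,\ h>0,\ \mathbb E[(X-m)_+\wedge\kappa_\varepsilon h]\le\varepsilon h\big\}. \tag{3}$$

**Theorem 1** *Each $C_\varepsilon$ is a risk measure, and $q_X(\varepsilon)\le C_\varepsilon(X)\le q_X(\varepsilon/\kappa_\varepsilon)$ for all $X\in\mathcal X$. The family $(C_\varepsilon)$ is optimal at every $\gamma>0$. If $X\in\mathcal H_\gamma$ with $\gamma<1$, then $C_\varepsilon(X)\sim\mathrm{TVaR}_\varepsilon(X)$.*

**Comments on the definition**

1) Without the cap, (3) is the formula $\mathrm{TVaR}_\varepsilon(X)=\min_m\{m+\mathbb E(X-m)_+/\varepsilon\}$ of Rockafellar and Uryasev [16].

2) For an integer $\kappa_\varepsilon$, the quantity (3) is known: it is the dual bound of Embrechts and Puccetti [10] on the Value-at-Risk of an average of $\kappa_\varepsilon$ copies of $X$. Theorem 1 concerns the aggregation of this bound when it is itself used as a risk measure.

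## 3 Asymptotic properties of risk measures with a given profile

A family has *profile* $L:(0,\infty)\to\mathbb R$ if, for all $\gamma>0$ and $X\in\mathcal H_\gamma$,
$$\varrho_\varepsilon(X)\sim q_X(\varepsilon e^{-L(\gamma)})\sim e^{\gamma L(\gamma)}q_X(\varepsilon).$$
A profile is necessarily nondecreasing (Lemma 1). On $(0,1)$, the Tail-Value-at-Risk corresponds to
$$\ell(\gamma):=-\gamma^{-1}\log(1-\gamma),$$
the logarithm of the Pareto probability equivalent level of Li and Wang [12]. The measure of [11] with uniform reference probability has profile $\ell(\gamma\wedge\gamma_0)$.

Set $K(\gamma,\gamma):=1$. For $0<\xi<\gamma$, set
$$K(\xi,\gamma):=\begin{cases} e^{\gamma(\ell(\gamma)-\ell(\xi))}&\text{if }\gamma<1,\\[2pt] +\infty&\text{if }\gamma=1,\\[2pt] \dfrac\xi\gamma\Big(1-\dfrac\xi\gamma\Big)^{\gamma/\xi-1}\mu(\xi,\gamma)^\gamma&\text{if }\gamma>1,\end{cases}
\qquad \mu(\xi,\gamma):=\inf_{x>0}\frac{\int_0^xv^{-1/\gamma}dv}{\int_0^x(1+v)^{-1/\xi}dv}.$$

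For $\xi>0$, let $\mathcal G_\xi$ be the set of generalized Pareto quantile curves $g(t)=at^{-\xi}-b$ on $(0,\infty)$, with $a\ge0$ and $b\in\mathbb R$. Given $L\ge0$, put $\tau_\varepsilon(\xi):=e^{-L(\xi)}\vee\varepsilon^{1/4}$ and
$$\varrho^L_\varepsilon(X):=\sup\big\{g(\tau_\varepsilon(\xi))\ \big|\ \xi>0,\ g\in\mathcal G_\xi,\ g(t)\le q_X(\varepsilon t)\text{ for all }t\in[\varepsilon^{1/2},\varepsilon^{-1/2}]\big\}. \tag{4}$$
This quantity lies between $q_X(\varepsilon^{1/2})$ and $q_X(\varepsilon^{5/4})$. It is a risk measure because each $\mathcal G_\xi$ is stable under nondecreasing affine maps.

**Theorem 2** *Let $L:(0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and let*
$$D_L(\gamma):=\sup_{0<\xi\le\gamma}K(\xi,\gamma)\,e^{-\gamma(L(\gamma)-L(\xi))}.$$
*Every family with profile $L$ satisfies $D_\varrho(\gamma)\ge D_L(\gamma)$ for all $\gamma>0$. The family (4) has profile $L$ and achieves equality for all $\gamma>0$.*

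For example, optimality on $(0,\gamma_0]$, with $\gamma_0<1$, is compatible with $L$ exactly when $L-\ell$ is nondecreasing there. Van Beesten [17] proved the corresponding monotonicity for spectral risk measures. For the profile of [11], the best defect is 1 up to $\gamma_0$ and $(1-\gamma_0)^{\gamma/\gamma_0}/(1-\gamma)$ on $(\gamma_0,1)$.

## 4 Estimation

We observe $n$ independent copies of $X$. A sequence $(\varepsilon_n)$ is *intermediate* if $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Let $\widehat C_n$ be the value of $C_{\varepsilon_n}$ at the empirical distribution.

**Proposition 1** *If $\varepsilon_n\to0$ and $n\varepsilon_n/\kappa_{\varepsilon_n}\to\infty$, then $\widehat C_n/C_{\varepsilon_n}(X)\xrightarrow{\mathbb P}1$ for every heavy-tailed $X$.*

The factor $\kappa_\varepsilon$ may diverge arbitrarily slowly. The Value-at-Risk and the measure of [11] need no such factor. Call a family *estimable* if, for every intermediate sequence, there are statistics $T_n$ such that $T_n/\varrho_{\varepsilon_n}(X)\xrightarrow{\mathbb P}1$ for every heavy-tailed $X$. The statistics are arbitrary, and no uniformity in $X$ is required.

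**Theorem 3** *For $E\subset(0,\infty)$, the following statements are equivalent.*

*i) Some estimable family is optimal at every $\gamma\in E$.*

*ii) The point 1 is not in the closure of $E$, and*
$$\int_1^T\log^+\frac1{\operatorname{dist}(x,E)}\,dx<\infty\quad\text{for all }T>1. \tag{5}$$

*In that case, for any $\gamma_0<1$, the family can be chosen of the form (4) and tail-equivalent to the Tail-Value-at-Risk for $\gamma\le\gamma_0$.*

Condition (5) is the Beurling–Carleson condition from complex analysis [3]. It says that, on compact subintervals of $[1,\infty)$, the closure of $E$ is Lebesgue-null and its gaps $\delta_j$ satisfy $\sum\delta_j\log(1/\delta_j)<\infty$. Thus an estimable family can be optimal on the ternary Cantor set in $[2,3]$. None is optimal on the countable set $\{2+1/\log j\mid j\ge2\}$.

The two obstructions have different strengths. The proof shows that every estimable family has a defect of at least $c/|\gamma-1|$ near 1, for some $c>0$. Above 1, approximate optimality is much easier than exact optimality. For $L(\gamma)=s\gamma$ and fixed $\gamma>1$, expansion (9) below gives $\log D_L(\gamma)=\exp\{-\gamma^2(\gamma-1)s+O(1)\}$ as $s\to\infty$.

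A sum of heavy-tailed variables need not be heavy-tailed, so an inequality for pairs cannot simply be iterated. The next result shows that pairs already produce obstructions on both sides of 1.

**Theorem 4** *Let $\varrho$ be an estimable family. Let $E_2$ be the set of $\gamma>0$ such that*
$$\limsup_{\varepsilon\to0}\varrho_\varepsilon(X_1+X_2)/\varrho_\varepsilon(P_\gamma)\le2^{\gamma\vee1}$$
*for every pair with both marginals distributed as $P_\gamma$. Then $E_2$ contains no interval $(\gamma_1,1)$ with $\gamma_1<1$, and $E_2\cap(1,\infty)$ is Lebesgue-null.*

## Conclusion

A finite risk measure can aggregate optimally for all tail indices, but it then fails to be estimable at some intermediate levels. If it must be estimable wherever the Value-at-Risk is, Theorem 3 describes exactly what remains possible. These are first-order results, and the lower bounds rely on unrestricted dependence. We have not determined the best defect for a fixed portfolio size.

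## 5 Proofs

We use the uniform convergence theorem, Karamata's theorem and Potter's bounds; see Bingham *et al.* [2]. For $X\in\mathcal H_\gamma$ and $\delta>0$, Potter's bounds state that $t^\gamma q_X(\varepsilon t)/q_X(\varepsilon)$ and its inverse are at most $2(t^\delta\vee t^{-\delta})$ when $\varepsilon$ and $\varepsilon t$ are small. Risk measures preserve the stochastic order, since the probability space is atomless.

For $g\in\mathcal G_\xi$ and $y>0$, the *tail* $G(y)$ of $g$ is the Lebesgue measure of $\{t>0\mid g(t)>y\}$. Let $\Lambda$ be the measure on $(0,\infty)$ with density $\lambda(x):=\alpha x^{-\alpha-1}$. For a family $\varrho$, put
$$L_\varepsilon(\gamma):=\log\varepsilon+\gamma^{-1}\log\varrho_\varepsilon(P_\gamma).$$
If $\varrho$ has profile $L$, then $L_\varepsilon\to L$ pointwise.

### 5.1 Preliminary results

**Lemma 1** *If $\varphi$ is convex, nondecreasing and differentiable on $[1,\infty)$, then $\varrho_\varepsilon(\varphi(P_\gamma))\ge\varphi(\varrho_\varepsilon(P_\gamma))$. In particular, $L_\varepsilon$ is nondecreasing.*

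**Proof** – Bound $\varphi$ below by its tangent at $\varrho_\varepsilon(P_\gamma)\ge1$. For the second statement, use $P_\gamma=P_\xi^{\gamma/\xi}$ with $\xi<\gamma$. ■

**Lemma 2** *If $\varrho$ is estimable, there is a sequence $\varepsilon_k\to0$ along which $L_{\varepsilon_k}$ converges pointwise to a finite nondecreasing function.*

**Proof** – By (1), Lemma 1 and Helly's selection theorem, it suffices to show that $\limsup_{\varepsilon\to0}L_\varepsilon(\gamma)<\infty$ for each $\gamma$. Suppose that $L_{\varepsilon_k}(\gamma)\to\infty$. Put
$$R_k:=\varrho_{\varepsilon_k}(P_\gamma),\qquad n_k:=\lceil e^{L_{\varepsilon_k}(\gamma)/2}/\varepsilon_k\rceil,\qquad y_k:=(R_kn_k^\gamma)^{1/2}.$$
Then $n_k\varepsilon_k$, $y_k/n_k^\gamma$ and $R_k/y_k$ all tend to infinity. After extraction, $n_k$ is increasing. Assign the tail probability $\varepsilon_k$ to sample size $n_k$, and $n^{-1/2}$ to the other sample sizes $n\geq 2$. Let $T_n$ be consistent for this intermediate sequence.

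We construct convex increasing $C^1$ functions $\varphi_j$, each having a constant slope $a_j$ near infinity, starting from $\varphi_1(x)=x$. Since $\varphi_j(x)-a_jx$ is bounded, $\varrho_{\varepsilon_k}(\varphi_j(P_\gamma))\sim a_jR_k$. We can therefore choose $k=k(j)\ge j$ such that:

- $\varphi_j'=a_j$ on $[y_k,\infty)$, and $8^jy_k\le R_k/2$;
- for a sample from $\varphi_j(P_\gamma)$, one has $T_{n_k}\le2a_jR_k$ with probability at least $3/4$;
- the maximum of $n_k$ independent copies of $P_\gamma$ is at most $y_k$ with probability at least $3/4$.

Let $\varphi_{j+1}=\varphi_j$ on $[1,y_k]$, and let $\varphi_{j+1}'(x)=a_j\min\{(x/y_k)^{1/j},8\}$ for $x\ge y_k$.

The increasing limit $\varphi$ of the $\varphi_j$ is convex, and $0\le x\varphi''(x)/\varphi'(x)\le1/j$ almost everywhere beyond $y_{k(j)}$. Hence $\varphi'$ is slowly varying and $X:=\varphi(P_\gamma)\in\mathcal H_\gamma$. For $k=k(j)$, Lemma 1 gives
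$$\varrho_{\varepsilon_k}(X)\ge\varphi_{j+1}(R_k)\ge4a_jR_k.$$
But $\varphi=\varphi_j$ on $[1,y_k]$. For a sample from $X$, we thus have $T_{n_k}\le2a_jR_k$ with probability at least $1/2$. This holds for every $j$ and contradicts consistency. ■

Let $0<\xi<\gamma$ and $g(t)=at^{-\xi}-b$ with $a,b>0$. Call $g$ *$d$-attainable* if there is a measure $M$ on $[0,\infty)^d$ whose marginals are at most $\Lambda$ on $(0,\infty)$ and which satisfies
$$M\{x_1+\dots+x_d>y\}\ge G(y)\quad\text{for all }y>0.$$

**Lemma 3** *Suppose that $L_\varepsilon(\xi)$ and $L_\varepsilon(\gamma)$ have finite limits $L(\xi)$ and $L(\gamma)$ along a sequence $\varepsilon_k\to0$. If $g$ is $d$-attainable, then for all $t>0$,*
$$\sup\ \limsup_{\varepsilon\to0}\frac{\varrho_\varepsilon(X_1+\dots+X_d)}{\varrho_\varepsilon(P_\gamma)}\ge t^\gamma g(t)\,e^{-\gamma(L(\gamma)-L(\xi))},$$
*where the supremum is over vectors with all marginals distributed as $P_\gamma$.*

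**Proof** – Let $M^{(c)}$ be $c^{-1}$ times the image of $M$ under $x\mapsto c^\gamma x$. This operation preserves $\Lambda$, so $c^\gamma g(c\,\cdot)$ is also $d$-attainable. It therefore suffices to treat $t=e^{-L(\xi)}$.

Fix $\theta\in(0,1)$. As $\xi<\gamma$, there is $y_0$ such that $G(y)\le y^{-\alpha}$ for $y\ge y_0$. In $M$, replace each coordinate outside $[1/R,R]$ by 0 and discard the origin. This gives a finite measure $M_R$. As $R\to\infty$, the tail of the sum under $M_R$ increases to its tail under $M$. Since $G$ extends to a positive continuous function on $[0,y_0]$, monotonicity and a finite grid show that this tail is at least $\theta G$ on $(0,y_0]$ for large $R$.

Extract a subsequence such that the intervals $\varepsilon_k^{-\gamma}[1/R,R]$ are disjoint subsets of $[1,\infty)$ and $\sum_kM_R^{(1/\varepsilon_k)}$ has mass less than 1. Put the remaining mass at the origin. On $(0,\infty)$, each marginal of this probability measure is at most the law of $P_\gamma$. Replace each zero coordinate by a draw from the normalized missing part of that law. We obtain a vector with Pareto marginals whose sum $S$ satisfies, for large $k$,
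$$\mathbb P(S>\varepsilon_k^{-\gamma}y)\ge\theta\varepsilon_kG(y)\quad\text{for all }y>0.$$
For $y>y_0$, this follows from $S\ge X_1$.

Thus $S$ stochastically dominates $\varepsilon_k^{-\gamma}g(U/(\theta\varepsilon_k))$, which is an increasing affine function of $P_\xi$. Consequently,
$$\frac{\varrho_{\varepsilon_k}(S)}{\varrho_{\varepsilon_k}(P_\gamma)}\ge g\big(e^{-L_{\varepsilon_k}(\xi)}/\theta\big)\,e^{-\gamma L_{\varepsilon_k}(\gamma)}.$$
Let $k\to\infty$ and then $\theta\to1$. ■

The curves attainable by large portfolios are governed by the condition
$$\begin{cases}\displaystyle\int_0^sg(t)\,dt\le\int_0^st^{-\gamma}dt\ \text{ for all }s>0&\text{if }\gamma<1,\\[8pt] \displaystyle\int_0^sG(y)\,dy\le\int_0^sy^{-\alpha}dy\ \text{ for all }s>0&\text{if }\gamma\ge1.\end{cases} \tag{6}$$
It is invariant under $g\mapsto c^\gamma g(c\,\cdot)$, and it is void for $\gamma=1$. The case $\gamma<1$ of the next lemma is a version of the known link between large averages and the convex order; see Mao and Wang [13]. The case $\gamma\ge1$ borrows the idea of perfect packing from stochastic bin packing; see Coffman and Lueker [6].

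**Lemma 4** *Let $0<\xi<\gamma$, and let $g(t)=at^{-\xi}-b$, with $a,b>0$, satisfy (6).*

*i) If $\gamma<1$ and $\eta>0$, then $d(g-4\eta)$ is $d$-attainable for some $d$.*

*ii) If $\gamma\ge1$ and $\theta\in(0,1)$, then $d^\gamma g(\cdot/\theta)$ is $d$-attainable for some $d$.*

**Proof** – i) Put $f(t)=t^{-\gamma}$. Choose $t'<t_1$ such that $g\le f$ on $(0,t']$ and $g(t_1)\le0$. For small $t_0<t'$,
$$\int_{t_0}^s(f-g+\eta)\ge0\quad\text{for all }s\ge t_0.$$
This is clear for $s\le t'$. For $s>t'$, (6) bounds the integral below by $\eta(t'-t_0)-\int_0^{t_0}(f-g)$.

Divide $[t_0,t_1]$ into equal cells on which $f$ and $g$ oscillate by less than $\eta$. Let $f_j$ and $g_j$ be their cell averages. Both sequences are decreasing, and the partial sums of $(g_j-\eta)$ are at most those of $(f_j)$. By the weak majorization theorem and Birkhoff's theorem [14], $(g_j-\eta)$ is dominated coordinatewise by a convex combination of permutations of $(f_j)$. Approximating the weights by rationals gives permutations $\pi_1,\dots,\pi_d$ with $d^{-1}\sum_if_{\pi_i(j)}\ge g_j-2\eta$ for all $j$.

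Let $V_i$ translate cell $j$ onto cell $\pi_i(j)$ and be the identity outside the cells. Then $\sum_if\circ V_i\ge d(g-4\eta)$ almost everywhere. Take for $M$ the image of Lebesgue measure under $(f\circ V_i)_{i\le d}$.

ii) We use measures on finite tuples of positive numbers. The *intensity* of such a measure assigns to a set the integral of the number of entries lying in that set.

*Step 1.* For $0<w\le y$, we construct a measure $B_{w,y}$ on tuples of sum $y$ whose intensity is Lebesgue measure on $(0,w)$. Its total mass is then necessarily $w^2/(2y)$.

Put $w_0=w$, $k_j=\lfloor y/w_j\rfloor+1$ and $w_{j+1}=2y/k_j-w_j$, stopping if $w_{j+1}=0$. Then $k_j\ge2$ and $0\le w_{j+1}<y/k_j<w_j$. Hence $k_j$ strictly increases, and the intervals $(w_{j+1},w_j]$ partition $(0,w]$. For every $k\ge2$, there exist $k$ standard uniform variables with constant sum $k/2$; see Wang and Wang [18]. There are thus $k_j$ uniform variables on $(w_{j+1},w_j)$ with sum $y$. Give their joint law the weight $(w_j-w_{j+1})/k_j$ and sum over $j$. This construction is measurable in $(w,y)$.

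*Step 2.* We construct a measure on tuples, with intensity at most $\Lambda$, under which the sum has tail at least $G$. If $G(y)\le y^{-\alpha}$ for all $y$, singletons suffice.

Otherwise, let $s$ be the largest solution of $G(s)=s^{-\alpha}$ and put $\nu:=-G'$. Then $G(y)<y^{-\alpha}$ for $y>s$, so $\nu(s)\ge\lambda(s)$. The ratio $\nu/\lambda$ is proportional to $x^{\alpha+1}(x+b)^{-1/\xi-1}$, which increases from 0 and then decreases. Hence there is $x_0\le s$ such that $\nu\ge\lambda$ on $[x_0,s]$, while $\lambda-\nu=\lambda(1-\nu/\lambda)$ decreases to 0 on $(0,x_0]$. On that interval, write $(\lambda-\nu)(x)=\pi((x,x_0])$ for a measure $\pi$.

Integration by parts and (6) give $\int_0^sx\nu(x)dx\le\int_0^sx\lambda(x)dx$, the right side being infinite for $\gamma=1$. Therefore
$$m:=\int_{x_0}^sy(\nu-\lambda)(y)\,dy\le\int_0^{x_0}x(\lambda-\nu)(x)\,dx=\int\frac{w^2}2\,\pi(dw).$$
Here $m>0$, since otherwise $G(y)\le y^{-\alpha}$ everywhere. Choose $\pi_0\le\pi$ with $\int(w^2/2)\,\pi_0(dw)=m$. The finite measure
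$$\frac1m\int_{x_0}^s\!\int B_{w,y}\ \pi_0(dw)\ y(\nu-\lambda)(y)\,dy$$
has an intensity carried by $(0,x_0)$, with density at most $\lambda-\nu$. Its sums have density $\nu-\lambda$ on $[x_0,s]$.

Add singletons with density $\nu$ on $(0,x_0)$ and $\lambda$ on $[x_0,\infty)$. The total intensity is at most $\Lambda$. The sums have density $\nu$ on $(0,s)$ and $\lambda$ beyond $s$, so their tail is at least $G$.

*Step 3.* Delete the tuples with more than $d$ entries. The deleted mass tends to 0 as $d\to\infty$ and only concerns sums at most $s$. For large $d$, the tail thus remains at least $\theta G$. Pad each tuple with zeros to length $d$ and average over cyclic shifts. Each marginal is now at most $\Lambda/d$. Multiplying all coordinates by $d^\gamma$ turns $\Lambda/d$ into $\Lambda$ and proves the claim. ■

**Lemma 5** *Let $\gamma\ne1$ and $0<\xi\le\gamma$. The maximum of $g(1)$ over the curves $g\in\mathcal G_\xi$ satisfying (6) is $K(\xi,\gamma)$. For $\xi<\gamma$, it is attained with $a,b>0$. If $g(t)=B-A\log t$, with $A\ge0$, satisfies (6), then $g(1)\le\liminf_{\xi\to0}K(\xi,\gamma)$.*

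**Proof** – Let $\gamma<1$. The mean of $g$ over $(0,s)$ is $g(se^{-\ell(\xi)})$. This includes the logarithmic case, with $\xi=0$ and $\ell(0)=1$. Thus (6) reads $g(t)\le e^{\gamma(\ell(\gamma)-\ell(\xi))}t^{-\gamma}$. The right side is convex in $t^{-\xi}$, and its tangent at $t=1$ attains the maximum.

Let $\gamma>1$ and $g(1)>0$. Condition (6) forces $b\ge0$, since otherwise $G$ is infinite near 0. If $\xi=\gamma$, letting $s\to\infty$ gives $a\le1$, so the maximum is 1. If $\xi<\gamma$, letting $s\to0$ excludes $b=0$. We can then write $G(y)=t_0(1+y/b)^{-1/\xi}$, and (6) is equivalent to $t_0b^\alpha\le\mu(\xi,\gamma)$. Hence
$$g(1)=b(t_0^\xi-1)\le\mu(\xi,\gamma)^\gamma\,t_0^{-\gamma}(t_0^\xi-1),$$
with equality for the largest admissible $b$. The maximum is reached at $t_0^\xi=\gamma/(\gamma-\xi)$ and equals $K(\xi,\gamma)$.

In the logarithmic case, $A>0$ and $G(y)=t_0e^{-y/A}$. For $0<\xi<1$, the tail $G_\xi(y)=(1-\xi)t_0(1+\xi y/A)^{-1/\xi}$ has the same integral as $G$, and $G_\xi/G$ is increasing. Therefore $G_\xi$ satisfies (6). The corresponding curves converge to $g$ as $\xi\to0$. ■

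Under the convergence hypothesis of Lemma 3, Lemmas 3 to 5 give
$$D_\varrho(\gamma)\ge K(\xi,\gamma)\,e^{-\gamma(L(\gamma)-L(\xi))},\qquad 0<\xi<\gamma. \tag{7}$$
This includes $\gamma=1$, where Lemma 4 allows $g(1)$ to be arbitrarily large.

**Lemma 6** *For some $c>0$,*
$$K(1/2,\gamma)\ge c/|\gamma-1|\quad\text{for }\gamma\text{ near }1. \tag{8}$$
*For $\gamma>1$, one has $K(\xi,\gamma)\le(1-\alpha)^{-\gamma}$. As $\delta\downarrow0$, locally uniformly in $\gamma\in(1,\infty)$,*
$$\log K(\gamma-\delta,\gamma)=\frac{\delta\log(1/\delta)}{\gamma(\gamma-1)}+O(\delta). \tag{9}$$

**Proof** – Inequality (8) is immediate for $\gamma\le1$. Let $\gamma>1$ and $\sigma:=1-\alpha$. Since $\int_0^x(1+v)^{-2}dv\le x\wedge1\le x^\sigma$, we have $\mu(1/2,\gamma)\ge1/\sigma$, which gives (8). Taking $s=g(1)>0$ in (6) gives $s\le s^\sigma/\sigma$, which is the upper bound on $K$.

Put $\xi=\gamma-\delta$ and $\zeta:=1/\xi-\alpha=\delta/\gamma^2+O(\delta^2)$. Then $1/\mu=\sup_{x>0}F(x)$, where
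$$F(x):=\frac{\sigma}{\sigma-\zeta}\,x^{-\sigma}\big((1+x)^{\sigma-\zeta}-1\big).$$
For $x\le2^\gamma$, comparing the integrands in the definition of $\mu$ gives $F(x)\le(1+2^{-\gamma})^{-\alpha}<1$. For $x\ge2^\gamma$, we have $0\le(1+x)^{\sigma-\zeta}-x^{\sigma-\zeta}\le1/2$. Therefore
$$x^{-\zeta}-x^{-\sigma}\le\frac{\sigma-\zeta}{\sigma}F(x)\le x^{-\zeta}\exp(-x^{-\sigma}/2)\le(2\zeta/\sigma)^{\zeta/\sigma}.$$
Taking $x=\zeta^{-1/\sigma}$ in the lower bound shows that $\log\mu=(\zeta/\sigma)\log(1/\zeta)+O(\zeta)$. The logarithm of the prefactor in $K$ is
$$\log(\xi/\gamma)+\gamma\zeta\log(\xi\zeta)=-\gamma\zeta\log(1/\zeta)+O(\zeta).$$
Since $1/\sigma-1=1/(\gamma-1)$, expansion (9) follows. ■

### 5.2 Proofs of main results

**Proof of Theorem 1** – Write $\kappa=\kappa_\varepsilon$, $\bar F(x)=\mathbb P(X>x)$ and $I(m,s)=\int_0^s\bar F(m+y)\,dy$. Call $(m,h)$ *feasible* if $I(m,\kappa h)\le\varepsilon h$.

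A feasible pair satisfies $\bar F(m+h)\le\varepsilon$, and $(q_X(\varepsilon/\kappa),h)$ is feasible for all $h>0$. This proves the two bounds. The axioms of a risk measure then follow from (3). We use three further facts.

(a) Increasing $m$ or $h$ preserves feasibility, because $I$ is nonincreasing in $m$ and concave in $s$.

(b) If $(m,h)$ is feasible and $m<q:=q_X(\varepsilon)$, then $(q,m+h-q)$ is feasible. Indeed, $\int_m^q\bar F>\varepsilon(q-m)$ and $q+\kappa(m+h-q)\le m+\kappa h$.

(c) If $X\in\mathcal H_\gamma$, $s\to\infty$ and $0\le m=o(s)$, then, locally uniformly in $c\ge1$,
$$I(m,cs)\le(c^{1-1/r}+o(1))\,I(m,s). \tag{10}$$
For $\gamma<1$, one also has $I(m,\infty)\sim I(m,s)$. Indeed,
$$\frac{I(m,cs)-I(m,s)}{s\bar F(s)}\le\int_1^cv^{-\alpha}dv+o(1),\qquad \liminf\frac{I(m,s)}{s\bar F(s)}\ge\int_0^1v^{-\alpha}dv.$$
The first bound extends to $c=\infty$ when $\gamma<1$. The second is Fatou's lemma, and its right side is infinite for $\gamma\le1$.

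Let $X_1,\dots,X_d$ be as in (2), and let $R$ be the denominator of (2) for $C_\varepsilon$. Inequality (10) holds for each $X_i$, since a smaller tail index only improves it. Fix $\eta\in(0,1)$. By (a) and (b), for small $\varepsilon$ there are feasible pairs for the $X_i$ with
$$m_i\ge0,\qquad h_i\ge\eta R,\qquad m_i+h_i\le C_\varepsilon(X_i)+2\eta R. \tag{11}$$
Put $h=(1+\eta)(\sum h_i^{1/r})^r$. Then $m_i=o(\kappa h_i)$ and $h/h_i$ is bounded. By subadditivity of $x\mapsto x_+\wedge\kappa h$ and (10),
$$\mathbb E\Big[\Big(\sum_i (X_i-m_i)\Big)_+\wedge\kappa h\Big]\le(1+o(1))\sum_i(h/h_i)^{1-1/r}\varepsilon h_i=\frac{1+o(1)}{(1+\eta)^{1/r}}\,\varepsilon h .$$
So $(\sum m_i,h)$ is eventually feasible for the sum. We have $\sum m_i\le(\sum m_i^{1/r})^r$, and the reverse Minkowski inequality for the exponent $1/r\le1$ gives
$$C_\varepsilon\Big(\sum_i X_i\Big)\le(1+\eta)\Big(\sum_i(m_i+h_i)^{1/r}\Big)^r .$$
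Using (11) and letting $\eta\to0$ proves optimality.

Let $\gamma<1$. The pair $(m,I(m,\infty)/\varepsilon)$ is feasible for every $m$, so $C_\varepsilon\le\mathrm{TVaR}_\varepsilon$. Conversely, (11) with $d=1$ and (c) give
$$\mathrm{TVaR}_\varepsilon(X)\le m_1+I(m_1,\infty)/\varepsilon\le(1+2\eta+o(1))\,C_\varepsilon(X).\qquad■$$

**Proof of Theorem 2** – The lower bound follows from (7) and $D_\varrho\ge1$. It remains to study (4). Put $\eta=\varepsilon^{1/2}$ and $L(0)=L(0+)$. For $X_1,\dots,X_d\in\mathcal H_\gamma$ with sum $S$, define
$$c_\varepsilon=\Big(\sum_i q_{X_i}(\varepsilon)^{1/r}\Big)^r,\qquad f_\varepsilon(t)=\frac{q_S(\varepsilon t)}{c_\varepsilon},\qquad v=\limsup_{\varepsilon\to0}\frac{\varrho^L_\varepsilon(S)}{c_\varepsilon}.$$
Since $q_S(u)\le\sum_i q_{X_i}(u/d)$, Potter's bounds give, for each $\delta>0$ and small $\varepsilon$,
$$0<f_\varepsilon(t)\le Ct^{-\gamma}(t^\delta\vee t^{-\delta})\quad\text{on }[\eta,1/\eta]. \tag{12}$$

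*Step 1: compactness.* Suppose $v>0$. Along a sequence $\varepsilon\to0$, choose $\xi_\varepsilon\to\xi\in[0,\infty]$ and $g_\varepsilon\in\mathcal G_{\xi_\varepsilon}$ such that $g_\varepsilon\le f_\varepsilon$ on $[\eta,1/\eta]$ and $g_\varepsilon(\tau_\varepsilon)\to v$. Here $\tau_\varepsilon=\tau_\varepsilon(\xi_\varepsilon)$. As $g_\varepsilon$ is affine in $t^{-\xi_\varepsilon}$, interpolation between the endpoints gives
$$g_\varepsilon(\tau_\varepsilon)\le f_\varepsilon(1/\eta)+(\eta/\tau_\varepsilon)^{\xi_\varepsilon}f_\varepsilon(\eta)\le C\eta^{\gamma-\delta}+C\tau_\varepsilon^{-\xi_\varepsilon}\eta^{\xi_\varepsilon-\gamma-\delta}.$$
If $\xi>\gamma$, this tends to 0 for small $\delta$. Indeed, $\tau_\varepsilon^{-\xi_\varepsilon}$ is bounded when $\xi<\infty$, and it is at most $\eta^{-\xi_\varepsilon/2}$ when $\xi=\infty$. Hence $\xi\le\gamma$ and $\tau_\varepsilon\to\tau:=e^{-L(\xi)}$.

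Write $g_\varepsilon(t)=B_\varepsilon+A_\varepsilon(t^{-\xi_\varepsilon}-1)/\xi_\varepsilon$. The values $g_\varepsilon(\tau_\varepsilon)$ and $g_\varepsilon(\tau/2)$ are eventually positive, and they are bounded by (12). So $A_\varepsilon$ and $B_\varepsilon$ are bounded. After extraction, $g_\varepsilon$ converges locally uniformly to a curve $g$ with $g(\tau)=v$. This curve is in $\mathcal G_\xi$, or is logarithmic if $\xi=0$.

*Step 2: the profile.* Take $d=1$. Then $f_\varepsilon(t)\to t^{-\gamma}$, so $v\le\tau^{-\gamma}\le e^{\gamma L(\gamma)}$.

Conversely, fix $\xi'<\gamma$ and $\theta\in(0,1)$. Let $\tilde g\in\mathcal G_{\xi'}$ be the tangent minorant of $t^{-\gamma}$ at $e^{-L(\xi')}$. For small $\varepsilon$, we have $\theta\tilde g\le f_\varepsilon$ on $[\eta,1/\eta]$. This follows from Potter's lower bound for small $t$, from $\tilde g<0$ for large $t$, and from uniform convergence in between. Thus $\liminf\varrho_\varepsilon^L(S)/c_\varepsilon\ge\theta e^{\gamma L(\xi')}$. Letting $\theta\uparrow1$ and $\xi'\uparrow\gamma$ shows that the profile is $L$.

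*Step 3: the defect.* There is nothing to prove for $\gamma=1$. For $\gamma\ne1$, we show that the limit $g$ of Step 1 satisfies (6).

If $\gamma<1$, subadditivity of the Tail-Value-at-Risk and Karamata's theorem give
$$\int_0^sf_\varepsilon\le\frac1{c_\varepsilon}\sum_i\int_0^sq_{X_i}(\varepsilon t)\,dt\longrightarrow\frac{s^{1-\gamma}}{1-\gamma}.$$
Since $f_\varepsilon>0$ on $(0,s]$, this limit bounds $\int_{t_0}^sg$ for every $t_0\in(0,s)$. Let $t_0\to0$.

If $\gamma>1$, then
$$\int_\eta^{1/\eta}(f_\varepsilon\wedge s)\le\sum_i\frac{\mathbb E[(X_i)_+\wedge sc_\varepsilon]}{\varepsilon c_\varepsilon}\sim\frac s{1-\alpha}\sum_i\frac{\mathbb P(X_i>sc_\varepsilon)}\varepsilon\longrightarrow\frac{s^{1-\alpha}}{1-\alpha}.$$
For the last limit, each summand equals $(q_{X_i}(\varepsilon)/(sc_\varepsilon))^\alpha+o(1)$, because $c_\varepsilon\ge q_{X_i}(\varepsilon)$. Since $\int_0^\infty(g_+\wedge s)=\int_0^sG$, Fatou's lemma gives (6).

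Lemma 5, applied to $\tau^\gamma g(\tau\,\cdot)$, now yields
$$v\le\sup_{0<\xi\le\gamma}K(\xi,\gamma)e^{\gamma L(\xi)}=D_L(\gamma)e^{\gamma L(\gamma)}.$$
By Step 2, the denominator of (2) is equivalent to $e^{\gamma L(\gamma)}c_\varepsilon$. This proves the upper bound when all tail indices equal $\gamma$.

In general, assume $X_1\in\mathcal H_\gamma$ and replace each lighter $X_i$ by $X_i\vee\theta X_1$. This variable belongs to $\mathcal H_\gamma$, and its risk is equivalent to $\theta\varrho_\varepsilon^L(X_1)$. Use monotonicity and let $\theta\downarrow0$. ■

**Proof of Proposition 1** – We keep the notation of the proof of Theorem 1, with $\varepsilon=\varepsilon_n$ and $R=C_\varepsilon(X)$. For a deterministic pair $(m,h)$, put $J=I(m,\kappa h)/(\varepsilon h)$. Its empirical version has mean $J$ and variance at most $\kappa J/(n\varepsilon)=o(J)$. With probability tending to 1, the pair is therefore empirically feasible if $\limsup J<1$, and empirically infeasible if $\liminf J>1$.

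Take $(m_1,h_1)$ as in (11) with $d=1$. By (10), the pair $(m_1,(1+\eta)h_1)$ has $\limsup J<1$. Hence $\widehat C_n\le(1+\eta)(1+2\eta)R$ with probability tending to 1.

Next, fix $u\ge0$ and $0<v<v'$ with $u+v'<1$. The pair $(uR,v'R)$ is infeasible, so (10) shows that $(uR,vR)$ has $\liminf J>1$. Suppose that $\widehat C_n<(1-2\eta)R$ and that the empirical quantile is nonnegative. By (a) and (b), some pair $(uR,vR)$ with $u\ge0$, $v>0$, $u+v<1$ and $u,v\in\eta\mathbb Z$ is then empirically feasible. There are finitely many such $(u,v)$, so this event has vanishing probability. The empirical quantile tends to infinity in probability, which completes the proof. ■

**Proof of Theorem 3** – *i) implies ii).* Let $L$ be the limit given by Lemma 2. By (7),
$$\log K(\xi,\gamma)\le\gamma(L(\gamma)-L(\xi))\quad\text{for all }\gamma\in E,\ 0<\xi<\gamma. \tag{13}$$
As $L$ is locally bounded, (8) shows that $E$ stays away from 1.

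Fix $T>1$. Let $E'$ be a finite subset of $E\cap(1,T+1]$, with consecutive gaps $\delta_j$. Apply (13) to consecutive points and use (9). The increments of $L$ add up to at most $L(T+1)-L(1)$, and $\sum\delta_j\le T$. Hence $\sum\delta_j\log^+(1/\delta_j)$ is bounded independently of $E'$. The same is then true of
$$\int_1^T\log^+\frac1{\operatorname{dist}(x,E')}\,dx\le2+\sum_j\delta_j\Big(1+\log^+\frac2{\delta_j}\Big).$$
Let $E'$ increase to a dense subset of $E\cap(1,T+1]$ and use monotone convergence. The rest of $E$ is at a positive distance from $[1,T]$, so (5) follows.

*ii) implies i).* Increase $\gamma_0<1$ if necessary, and choose $\delta_0\in(0,1)$ such that $E\cap(\gamma_0,1+\delta_0)=\emptyset$. By Lemma 6, there is a positive nondecreasing function $c$ on $[1,\infty)$ with
$$\log K(\xi,\gamma)\le c(\gamma)\int_0^{(\gamma-\xi)\wedge\delta_0}\log\frac1u\,du\qquad(\gamma\ge1+\delta_0,\ 0<\xi<\gamma).$$
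Define
$$L(x):=\ell(x\wedge\gamma_0)+\int_1^{x\vee1}c(u+1)\log^+\frac1{\operatorname{dist}(u,E)}\,du .$$
By (5), this function is finite, continuous, nonnegative and nondecreasing. It equals $\ell$ on $(0,\gamma_0]$, where $D_L=1$.

Let $\gamma\in E$ with $\gamma>1$. For $u\in[\xi\vee(\gamma-\delta_0),\gamma]$, we have $\operatorname{dist}(u,E)\le\gamma-u$ and $c(u+1)\ge c(\gamma)$. Hence $L(\gamma)-L(\xi)\ge\log K(\xi,\gamma)$, and again $D_L(\gamma)=1$. By Theorem 2, $\varrho^L$ is optimal on $E$.

Finally, at intermediate levels the empirical quantile $\widehat q_n(\varepsilon_n)$ is relatively consistent and the Hill estimator $\widehat\gamma_n$ is consistent; see [8] and [15]. As in [11, Proposition 4], the statistic
$$T_n=\widehat q_n(\varepsilon_n)\exp\{\widehat\gamma_nL(\widehat\gamma_n)\}$$
is then relatively consistent for $\varrho^L_{\varepsilon_n}(X)$, by continuity of $L$. ■

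**Proof of Theorem 4** – Let $L$ be given by Lemma 2. Let $\gamma\in E_2\setminus\{1\}$ be a point where $L$ has a finite derivative. For $k>0$ and small $\zeta>0$, put $1/\xi=\alpha+\zeta$ and
$$G_\zeta(y):=(1+k\zeta)\Big(\frac{y+\gamma\zeta}{1+\gamma\zeta}\Big)^{-\alpha-\zeta}.$$
This is the tail of a curve $g_\zeta\in\mathcal G_\xi$ with $g_\zeta(1+k\zeta)=1$. The function $y^\alpha G_\zeta(y)$ increases on $(0,1)$ and decreases on $(1,\infty)$. Locally uniformly in $y>0$,
$$G_\zeta(y)=y^{-\alpha}+\zeta\psi_k(y)+O(\zeta^2),\qquad\psi_k(y):=y^{-\alpha}(k+1-\log y-1/y). \tag{14}$$
The function $\psi_k$ is negative outside a compact subinterval of $(0,\infty)$.

If $2^rg_\zeta$ is 2-attainable for all small $\zeta$, Lemma 3 with $t=1+k\zeta$ gives $L(\gamma)-L(\xi)\ge\log(1+k\zeta)$. Hence
$$L'(\gamma)\ge k/\gamma^2. \tag{15}$$

*Case $\gamma<1$.* Let $0<k<k'<\gamma^2\ell'(\gamma)=\log(1-\gamma)+\gamma/(1-\gamma)$. Then
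$$J(x):=-\int_x^\infty\psi_{k'}=\frac{x^{1-\alpha}}{\alpha-1}\Big(\log x+\frac{1-\gamma}x+\frac\gamma{1-\gamma}-1-k'\Big)>0,$$
because the bracket is smallest at $x=1-\gamma$.

Let $\psi_{k'}<0$ outside $[u,v]\subset(0,\infty)$. Choose a smooth nondecreasing $\chi$ that equals 0 near 0 and 1 on $[u,\infty)$. Choose a smooth $H$ that vanishes near 0, with $0\le H'\le1$ and $H'=1$ on $J([u,v])$. The function $\phi:=\chi\,H(J)$ is smooth, nonnegative and compactly supported in $(0,\infty)$. It satisfies $\phi'\ge\psi_{k'}>\psi_k$.

For small $h>0$, put mass $\zeta h^{-2}\phi(x)\,dx$ at each of the points $(x-h,x+h)$ and $(x+h,x-h)$. For small $\zeta$, the two marginals can be completed to $\Lambda$ by mass on the diagonal. The average of the coordinates then has tail $y^{-\alpha}+\zeta\phi_h(y)$, where
$$\phi_h(y):=-h^{-2}\int_y^\infty\big(\phi(x+h)-2\phi(x)+\phi(x-h)\big)\,dx .$$
As $h\to0$, $\phi_h\to\phi'$ uniformly. The supports lie in a fixed compact interval, which we enlarge so that it contains 1 and $\psi_k<0$ at its endpoints. Fix $h$ with $\phi_h>\psi_k$ on this interval.

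For small $\zeta$, (14) shows that the tail dominates $G_\zeta$ on the interval. Outside it, $G_\zeta(y)\le y^{-\alpha}$ by unimodality of $y^\alpha G_\zeta$. Thus $2g_\zeta$ is 2-attainable, and (15) gives $L'(\gamma)\ge\ell'(\gamma)$. If $(\gamma_1,1)\subset E_2$ with $0<\gamma_1<1$, then
$$L(1)-L(\gamma_1)\ge\int_{\gamma_1}^1\ell'=\infty,$$
which is impossible.

*Case $\gamma>1$.* Let $k>0$ be arbitrary and put $p=1+\alpha/2$. Choose $C>0$ such that $C(2^p-2)y^{-p}>\psi_k(y)$ for all $y>0$. Since $p<1+\alpha$, there is $y_1\in(0,1/2)$ with $\psi_k(2y_1)<-2Cy_1^{-p}$. Let $W(y)=C(y\vee y_1)^{-p}$.

Put the measure with tail $\zeta W$ on the diagonal. For small $\zeta$, the two marginals can be completed to $\Lambda/2$ by mass on the axes. The sum of the coordinates has tail
$$N(y)=y^{-\alpha}+\zeta\big(W(y/2)-2W(y)\big).$$
Fix $v>1$ with $\psi_k(v)<0$. For small $\zeta$, we have $N\ge G_\zeta$ on each of three ranges:

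- on $[2y_1,v]$, by (14) and the choice of $C$;
- on $(v,\infty)$, because $G_\zeta(y)\le y^{-\alpha}\le N(y)$;
- on $(0,2y_1)$, because $y^{-\alpha}(1-y^\alpha G_\zeta(y))$ is decreasing there, and its value at $2y_1$ exceeds $2\zeta Cy_1^{-p}\ge2\zeta W(y)$.

Multiplying the coordinates by $2^\gamma$ shows that $2^\gamma g_\zeta$ is 2-attainable. So (15) holds for every $k$, which is impossible. Hence $L$ has no finite derivative at any point of $E_2\cap(1,\infty)$. Since $L$ is monotone, this set is Lebesgue-null. ■
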